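# A Short Proof of the Simple Regret Bound for Causal Bandits with Independent Causes

Claude

*Autonomous unpublished manuscript*

## Introduction

When a reward has several independent causes, one passive observation carries information about many interventions at once. A learner can then save its experiments for the values that seldom occur naturally. Theorem 1 of the draft [1] makes this quantitative: with $N$ binary causes and $h$ rounds, a two-phase algorithm has simple regret $O\big(\sqrt{(m/h)\log(Nh/m)}\big)$, where $m$ measures how many causes are unbalanced. The result was published by Lattimore, Lattimore and Reid [2]. Bounds of the same type have since been obtained for costly interventions [3], confounded graphs [4] and hierarchical models [5].

The existing proof has two probabilistic stages. The first uses a Chernoff bound and a worst-case choice of distribution to show that the algorithm's estimate $\hat m$ is at most $2m$ with high probability, provided $h$ is large enough. The second applies Hoeffding's inequality to the reward estimates. This needs care, because both the sample sizes and $\hat m$ are random, and $\hat m$ need not be independent of the rewards. Small $h$ is then treated separately and a failure probability is tuned.

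We give a proof with one probabilistic step. Everything the algorithm computes is a function of at most $5N$ binomial counts, and the square root of a binomial count has fluctuations of constant size whatever its mean. If $W$ bounds these fluctuations, the triangle inequality and the pigeonhole principle show that the regret is at most $28W\sqrt{m/h}$ on every outcome. There is no worst-case distribution, no requirement that $h$ be large, no concentration bound for the observational averages of random length, and no parameter to tune. The same argument removes $h$ from the logarithm.

The model and the algorithm are those of [1, 2], and identity (1) below is used in [1] for the case of known $q$. Stabilising the variance of a count by taking its square root is a classical idea [6]. The tail bound we use is due to Okamoto [7], and we include a proof. Our contribution is the deterministic reduction to that bound, which we have not seen elsewhere.

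## Problem Formulation

There are $N\ge2$ independent variables $X_i\sim\mathrm{Bernoulli}(q_i)$ and a function $r:\{0,1\}^N\to[0,1]$. The learner knows neither $q$ nor $r$. Each round uses fresh randomness and runs as follows.

1. The learner either stays passive or plays an arm $a=(i,j)\in\{1,\dots,N\}\times\{0,1\}$.
2. The vector $X$ is drawn. If $(i,j)$ was played, $X_i$ is overwritten by $j$.
3. The learner sees $X$ and a reward $Y\sim\mathrm{Bernoulli}(r(X))$.

Let $\mu_a$ be the mean reward of playing $a$, and let $\mu^*=\max_a\mu_a$. For $a=(i,j)$, let $p_a$ be the probability that $X_i=j$ in a passive round. Since $X_i$ is independent of the other variables, a passive round satisfies

$$\mathrm P\{X_i=j,\ Y=1\}=p_a\mu_a. \tag{1}$$

A learner that recommends the arm $I_h$ after at most $h$ rounds has simple regret $R_s(h)=\mathbb E[\mu^*-\mu_{I_h}]$.

## Results

### Bounding the Simple Regret

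We use the following notation.

- $h\ge2$ is the budget and $n=\lfloor h/2\rfloor\ge h/3$.
- For $v\in[0,1]^N$, $M(v)$ is the least $k\in\{2,\dots,N\}$ such that fewer than $k$ entries of $v$ are below $1/k$. If there is no such $k$, then $M(v)=N$.
- $s_i=\min\{q_i,1-q_i\}$ and $m=M(s)$.

Under the normalisation $q_1\le\dots\le q_N\le\frac12$ of [1], this is the same as $m=\min\{2\le i\le N:q_i\ge1/i\}$. We now restate the algorithm of [1], making the rounding and the final recommendation explicit. Ties are broken arbitrarily.

> **Algorithm 1.** Input: $h,N$.
>
> 1. Stay passive for $n$ rounds. For each $a=(i,j)$, let $Z_a$ be the number of rounds with $X_i=j$, and $S_a$ the total reward in those rounds.
> 2. Put $\hat s_i=\min\{Z_{(i,0)},Z_{(i,1)}\}/n$ and $\hat m=M(\hat s)$. Form $A$ by taking the less frequently seen arm of each of the $\hat m$ variables with smallest $\hat s_i$.
> 3. For $a\notin A$, put $\hat\mu_a=S_a/Z_a$.
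> 4. Play each $a\in A$ for $\ell=\lfloor n/\hat m\rfloor$ rounds, with total reward $S'_a$. Put $\hat\mu_a=S'_a/\ell$, or any value in $[0,1]$ if $\ell=0$.
> 5. Recommend an arm $I_h$ maximising $\hat\mu_a$.

By construction,

$$Z_a\ge n/\hat m\qquad\text{for all }a\notin A. \tag{2}$$

Indeed, the more frequent arm of any variable is seen at least $n/2$ times, and a variable ranked after position $\hat m$ has $\hat s_i\ge1/\hat m$.

**Theorem 1.** *For all $q$, $r$ and $h\ge2$, Algorithm 1 has*

$$R_s(h)\le28\sqrt{\frac mh\log(28N)}.$$

This contains the bound $O\big(\sqrt{(m/h)\log(NT/m)}\big)$ of [1] for $T=h$, and hence for every horizon $T\ge h$. If $h\ge m$, then $28N\le N^6\le(Nh/m)^6$. If $h<m$, then $(m/h)\log(Nh/m)\ge\log2$, while regret never exceeds $1$.

**Lemma 2** (Okamoto). *If $B$ is binomial and $x>0$, then* $\mathrm P\{|\sqrt B-\sqrt{\mathbb EB}|>x\}\le2e^{-x^2}$.

*Proof.* Let $B\sim\mathrm{Bin}(k,p)$ and $b=\sqrt{kp}$. We may assume $b>0$. For $c>0$ put $u=c/b$, so that $\mathbb Eu^B=(1+p(u-1))^k\le e^{bc-b^2}$. Markov's inequality and $\log u\ge1-b/c$ give

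$$\mathrm P\{u^B\ge u^{c^2}\}\le e^{bc-b^2-c^2\log u}\le e^{-(c-b)^2}.$$

Take $c=b+x$ for the upper tail and $c=b-x$ for the lower tail, which is empty if $x\ge b$. ∎

*Proof of Theorem 1.* We have $Z_a\sim\mathrm{Bin}(n,p_a)$ and, by (1), $S_a\sim\mathrm{Bin}(n,p_a\mu_a)$. Given the passive rounds, $S'_a\sim\mathrm{Bin}(\ell,\mu_a)$ for each of the at most $N$ arms in $A$. Let $W$ be the smallest number that is at least $1$ and bounds all the deviations

$$\big|\sqrt{Z_a}-\sqrt{np_a}\big|,\qquad\big|\sqrt{S_a}-\sqrt{np_a\mu_a}\big|,\qquad\big|\sqrt{S'_a}-\sqrt{\ell\mu_a}\big|,$$

the first two for all arms and the third for $a\in A$. There are at most $5N$ of these. Lemma 2 (applied conditionally for $S'_a$) and a union bound give

$$\mathrm P\{W^2>y\}\le10Ne^{-y}\qquad(y\ge1). \tag{3}$$

Integrating from $y=\log(10N)$ yields $\mathbb EW^2\le\log(10N)+1\le\log(28N)$. It is therefore enough to prove the deterministic inequality

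$$\mu^*-\mu_{I_h}\le28W\sqrt{m/h}. \tag{4}$$

Put $\epsilon_a=|\sqrt{\hat\mu_a}-\sqrt{\mu_a}|\le1$. Then

$$\epsilon_a\sqrt{n/\hat m}\ \le\ \begin{cases}\epsilon_a\sqrt{Z_a}=\big|\sqrt{S_a}-\sqrt{\mu_aZ_a}\big|\le2W&\text{if }a\notin A,\\[4pt] \epsilon_a\sqrt\ell+1=\big|\sqrt{S'_a}-\sqrt{\ell\mu_a}\big|+1\le2W&\text{if }a\in A.\end{cases} \tag{5}$$

The first line uses (2) and the fact that $\sqrt{S_a}$ and $\sqrt{\mu_aZ_a}$ both lie within $W$ of $\sqrt{np_a\mu_a}$. The second uses $n/\hat m\le\ell+1$.

Next we claim that

$$\sqrt{n/m}\le\sqrt{2n/\hat m}+W. \tag{6}$$

This is clear if $\hat m\le m$. Otherwise $m<N$, so fewer than $m$ variables have $s_i<1/m$. By minimality of $\hat m$, at least $\hat m-1\ge m$ variables have $\hat s_i<1/(\hat m-1)\le2/\hat m$. Some variable therefore has both $s_i\ge1/m$ and $\hat s_i<2/\hat m$. Its less frequently seen arm $b$ has $np_b\ge n/m$ and $Z_b<2n/\hat m$, so (6) follows from $\sqrt{np_b}\le\sqrt{Z_b}+W$.

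Multiply (6) by $\epsilon_a\le1$ and apply (5). For every arm,

$$\epsilon_a\sqrt{n/m}\le2\sqrt2\,W+W\le4W.$$

Thus $|\hat\mu_a-\mu_a|\le2\epsilon_a\le8W\sqrt{m/n}$. Since $I_h$ maximises $\hat\mu_a$, we get $\mu^*-\mu_{I_h}\le16W\sqrt{m/n}$. This gives (4), because $n\ge h/3$ and $16\sqrt3<28$. ∎

Inequalities (3) and (4) also give a high-probability bound. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\mu^*-\mu_{I_h}\le28\sqrt{\frac mh\log\frac{10N}\delta}.$$

## References

[1] Untitled draft on bandits with a known causal structure, apparently an early version of [2]. Section 1.1.1, Algorithm 1 and Theorem 1.

[2] F. Lattimore, T. Lattimore and M. D. Reid. Causal bandits: learning good interventions via causal inference. *Advances in Neural Information Processing Systems*, 1181–1189, 2016. arXiv:1606.03203.

[3] V. Nair, V. Patil and G. Sinha. Budgeted and non-budgeted causal bandits. arXiv:2012.07058.

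[4] A. Maiti, V. Nair and G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. arXiv:2107.02772.

[5] R. Song, S. Rini and K. Xu. Hierarchical causal bandit. arXiv:2103.04215.

[6] M. S. Bartlett. The square root transformation in analysis of variance. *Supplement to the Journal of the Royal Statistical Society* 3, 68–78, 1936.

[7] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10, 29–35, 1959.
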